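\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Half-derivative regularity for symmetric L\'evy operators on Lipschitz domains and the sharp smoothing rate of the multigrid finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a shift theorem for the Dirichlet problem of every nonzero symmetric L\'evy operator on a bounded Lipschitz domain. If the datum has half a derivative more than the dual of the energy space, then the weak solution has half a derivative more than the energy space, in the endpoint Besov sense. The constant depends only on the domain. No order, scaling, smoothness or nondegeneracy of the kernel is assumed. We apply the theorem to linear finite elements on quasi-uniform meshes of Lipschitz polytopes, for symbols that are almost increasing in $|\xi|$. This class contains all tempered fractional Laplacians. We obtain error estimates that assume no regularity of the solution. We also show that the V-cycle with $m$ damped Jacobi steps contracts by the factor $C/(C+\sqrt m)$, independently of the mesh size and the time step. The kernel enters $C$ only through the constant of almost monotonicity. The order $m^{-1/2}$ is optimal over this class of symbols, and the condition on the symbol cannot be dropped.
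\end{abstract}

\section{Introduction}
The law of the jumps in a model of anomalous diffusion is seldom a pure power. Long jumps may be tempered or cut off, short jumps may be regularized, and a Brownian part may be present. We therefore consider the time-dependent problem
\begin{equation}\label{1.1}
\begin{aligned}
u_t+Lu&=f&&\text{in }\Omega\times(0,\infty),\\
u&=0&&\text{in }(\R^d\setminus\Omega)\times(0,\infty),\\
u(\cdot,0)&=u_0&&\text{in }\Omega,
\end{aligned}
\end{equation}
and its stationary version, for a general symmetric L\'evy operator $L$. Here $\Omega\subset\R^d$, $d\ge1$, is a bounded Lipschitz domain, and $L$ has the Fourier symbol
\begin{equation}\label{1.2}
\psi(\xi)=\sigma+\xi\cdot\Sigma\xi+\int_{\R^d\setminus\{0\}}(1-\cos\xi\cdot y)\,\nu(dy),\qquad\psi\not\equiv0.
\end{equation}
The number $\sigma$ is nonnegative, the matrix $\Sigma$ is symmetric positive semidefinite, and $\nu$ is a symmetric nonnegative measure with $\int\min\{1,|y|^2\}\,\nu(dy)<\infty$. Up to a constant factor, the tempered fractional Laplacian is the case
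\begin{equation}\label{1.3}
\psi_\lambda(\xi)=\int_{\R^d}(1-\cos\xi\cdot y)\,\frac{e^{-\lambda|y|}}{|y|^{d+\alpha}}\,dy,\qquad0<\alpha<2,\quad\lambda\ge0.
\end{equation}
The class \eqref{1.2} also contains bounded kernels with a finite horizon, operators of logarithmic or distributed order, mixed local and nonlocal operators, and operators whose order depends on the direction.

Our starting point is the work of Chen, Bu, Qi and Wang \cite{CBQW} on \eqref{1.3} with $d=1$ and $1<\alpha<2$. They seek finite element estimates without a regularity hypothesis, and a V-cycle bound $C/(C+m)$ for $m$ smoothing steps that survives as the time step $\tau$ tends to zero. Their arguments use an estimate for solutions assumed to lie in $H^\alpha(\Omega)$, and the constant in their multigrid proof contains the factor $(1+\tau^{-1}h^\alpha)^2$. Weak solutions need not lie in $H^\alpha(\Omega)$, as the solution $c(1-x^2)_+^{\alpha/2}$ for $\lambda=0$ and $f=1$ shows. They close by naming the regularity of weak solutions as the main open difficulty.

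Much is now known for operators of a definite order. For the fractional Laplacian see \cite{Grubb,RS}, for the tempered operator \cite{ZC}, and for symbols comparable to $|\xi|^\alpha$ \cite{GR}. On Lipschitz domains, Savar\'e \cite{Sav} proved the endpoint half-derivative shift for second order equations by localized translations. Borthagaray and Nochetto \cite{BN} adapted his method to the fractional Laplacian. Borthagaray, Li and Nochetto \cite{BLN} then obtained the endpoint shift from $B^{(1-\alpha)/2}_{2,1}$ to $B^{(1+\alpha)/2}_{2,\infty}$ for a class of operators of order $\alpha$ that includes finite horizons. Theirs is the closest earlier result. Further Sobolev estimates on Lipschitz domains are in \cite{CFR}. The translation arguments rely on the order or on the smoothness of the kernel, and a general measure $\nu$ has neither.

Our main result, Theorem \ref{th:reg}, is the endpoint shift for every symbol \eqref{1.2}. Let $u$ be the weak solution of $Lu=f$ in $\Omega$ with $u=0$ outside. Then
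\begin{equation}\label{1.4}
\sup_{0<|z|\le1}\frac{\|u(\cdot+z)-u\|_b}{|z|^{1/2}}\le C(\Omega)\sum_{j\ge0}2^{j/2}\|f_j\|_*.
\end{equation}
Here $\|\cdot\|_b$ is the norm of the energy space, $\|\cdot\|_*$ is its dual norm, and the $f_j$ are the dyadic frequency components of $f$. One constant serves all operators. For $\psi=|\xi|^\alpha$ we recover the shifts just quoted. As in \cite{SS}, we connect regularity with the sensitivity of $u$ to a shrinking of the domain. Two new steps estimate this sensitivity without deforming the kernel. First, the set of points from which a given path stays in $\Omega$ has a thin boundary layer, uniformly over all paths. Second, a superharmonic majorant allows us to localize by positivity, so that no smoothing property of a commutator is needed. The tools used in these steps, killed processes and balayage, are classical \cite{FOT}.

Regularity governs how much a multigrid method gains from additional smoothing. Braess and Hackbusch \cite{BH} proved the V-cycle bound $C/(C+m)$ under full regularity. Without it, uniform convergence for second order problems is proved in \cite{BP}, and Brenner \cite{Bre} showed that the contraction number still decays like a power of $m$. For nonlocal problems, uniform bounds are available for space fractional equations \cite{JX}, for a one-dimensional peridynamic model \cite{CD}, and for the fractional Laplacian on graded and adaptive meshes \cite{BNWX,FHMP}. These works concern particular families of kernels. We use \eqref{1.4} to find the decay in $m$ that holds independently of the kernel. For almost increasing symbols (Definition \ref{def:kappa}) and quasi-uniform meshes, the V-cycle for an implicit time step of \eqref{1.1} has contraction number at most $C/(C+\sqrt m)$, for all $h$, $\tau$ and $m\ge1$. The worst case over these symbols has exactly the order $m^{-1/2}$.

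The paper is organized as follows. Section 2 introduces the energy spaces and the basic properties of the bilinear form. Section 3 proves the regularity theorem and the finite element estimates. Section 4 treats the V-cycle. Section 5 gives two analytical examples on sharpness, and Section 6 concludes.

\section{Preliminaries}
Functions are real valued, and functions on $\Omega$ are extended by zero unless we say otherwise. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R^d)$, $\widehat v$ for the unitary Fourier transform, and $v^z=v(\cdot+z)$. The ball of radius $r$ about the origin is $B_r$. A Lipschitz domain is locally the epigraph of a Lipschitz function in suitable orthogonal coordinates. The class \eqref{1.2} is invariant under dilations, so we assume $\Omega\subset B_{1/2}$. The constants $c,C>0$ do not depend on $\psi$, except through the parameters that we name.

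\subsection{Energy spaces}
Let $H$ be the space of $v\in L^2(\R^d)$ with $\int\psi|\widehat v|^2<\infty$. For $u,v\in H$ put
\[
a(u,v)=\int\psi\,\widehat u\,\overline{\widehat v}\,d\xi=\sigma(u,v)+\int\Gamma(u,v)\,dx,
\]
where
\[
\Gamma(u,v)=\Sigma^{1/2}\nabla u\cdot\Sigma^{1/2}\nabla v+\frac12\int(u^y-u)(v^y-v)\,\nu(dy).
\]
We abbreviate $\Gamma(v)=\Gamma(v,v)$ and $\|v\|_a^2=a(v,v)$. Set
\[
\psi^*(r)=\max_{|\xi|\le r}\psi(\xi),\qquad w_j=\psi^*(2^j),\quad j\ge0.
\]
The function $\sqrt\psi$ is subadditive, by Minkowski's inequality and $|\sin(s+t)|\le|\sin s|+|\sin t|$. Hence $\psi^*(tr)\le\lceil t\rceil^2\psi^*(r)\le2(1+t^2)\psi^*(r)$, and in particular
\begin{equation}\label{2.1}
0<w_j\le w_{j+1}\le4w_j,\qquad\psi(\xi)\le2w_j\big(1+4^{-j}|\xi|^2\big).
\end{equation}

\begin{definition}
The inner product of $H$, its norm and the dual norm are
\[
b(u,v)=a(u,v)+w_0(u,v),\qquad\|v\|_b^2=b(v,v),\qquad\|f\|_*^2=\int\frac{|\widehat f|^2}{\psi+w_0}\,d\xi.
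\]
For $f\in L^2(\R^d)$, let $f_0$ be the Fourier projection of $f$ onto $\{|\xi|\le1\}$, and $f_j$, $j\ge1$, its projection onto $\{2^{j-1}<|\xi|\le2^j\}$. Define
\[
\cN(f)=\sum_{j\ge0}2^{j/2}\|f_j\|_*.
\]
\end{definition}

\begin{definition}
For an open set $D$, let $H(D)$ be the closure of $C_c^\infty(D)$ in $H$, and let $\Pi_D$ be the $b$-orthogonal projection onto $H(D)$. With $D_h=\{x:\dist(x,D^c)>h\}$, define
\[
\delta_h^D(v)=\|v-\Pi_{D_h}v\|_b,\qquad\omega(v,h)=\sup_{|z|\le h}\|v^z-v\|_b.
\]
For $F\in L^2(\R^d)$, let $R_DF\in H(D)$ solve $b(R_DF,v)=(F,v)$ for all $v\in H(D)$.
\end{definition}

We write $R=R_{\R^d}$. Then $R_D=\Pi_DR$ and $\|RF\|_b=\|F\|_*$. Averaging $|e^{i\xi\cdot z}-1|^2$ over $|z|\le h$ gives
\begin{equation}\label{2.2}
\int(\psi+w_0)\min\{1,h^2|\xi|^2\}\,|\widehat v|^2\,d\xi\le C\,\omega(v,h)^2.
\end{equation}

The form $a$ is a regular Dirichlet form. We use the following standard facts \cite[Example 1.4.1, Section 2.1, Theorems 4.4.2 and 4.4.3]{FOT}.
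\begin{itemize}
\item[(D1)] If $v\in H$, then $v_\pm\in H$ and $b(v_+,v_-)\le0$. Thus $\||v|\|_b\le\|v\|_b$, $\|v_+\|_b^2\le b(v,v_+)$ and $\|v_-\|_b^2\le-b(v,v_-)$.
\item[(D2)] $H(D)$ consists of the elements of $H$ whose quasi-continuous version vanishes quasi-everywhere outside $D$. Thus $H(D)\cap H(D')=H(D\cap D')$. Moreover, $v\in H$ belongs to $H(D)$ if $|v|\le|u|$ a.e.\ for some $u\in H(D)$.
\item[(D3)] Let $X_t$ be the L\'evy process with $\mathbb Ee^{i\xi\cdot X_t}=e^{-t(\psi(\xi)-\sigma)}$, and let $Z_t=\{X_s:0\le s\le t\}$. The semigroup of the form $a$ on $H(D)$ is that of the process killed on leaving $D$, multiplied by $e^{-\sigma t}$. In particular, for a.e.\ $x$,
\begin{equation}\label{2.3}
R_DF(x)=\int_0^\infty e^{-(\sigma+w_0)t}\,\mathbb E\big[\mathbf 1_{\{x+Z_t\subset D\}}F(x+X_t)\big]\,dt.
\end{equation}
\end{itemize}

\subsection{Coercivity and continuity of the bilinear form}
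\begin{lemma}[Coercivity]\label{lem:coer}
If $v\in H$ vanishes outside a ball of radius $r$, then
\[
\psi^*\Big(\frac1{2r}\Big)\|v\|^2\le16\,a(v,v).
\]
\end{lemma}
\begin{proof}
We may center the ball at the origin. Let $|\zeta|\le1/(2r)$. Then $\|\widehat v(\cdot+\zeta)-\widehat v\|\le\frac12\|v\|$, so the function $M=\min\{|\widehat v|,|\widehat v(\cdot+\zeta)|\}$ satisfies $\|M\|\ge\frac12\|v\|$. Multiplying $\psi(\zeta)\le2\psi(\xi)+2\psi(\xi+\zeta)$ by $M(\xi)^2$ and integrating gives $\psi(\zeta)\|M\|^2\le4a(v,v)$.
\end{proof}

Consequently $\|v\|_a^2\le\|v\|_b^2\le17\|v\|_a^2$ on $H(\Omega)$. For bounded $D$ there is a unique \emph{weak solution} $G_Df\in H(D)$ of
\[
a(G_Df,v)=(f,v)\qquad\forall v\in H(D).
\]
It is given by \eqref{2.3} with $w_0$ deleted. We write $G=G_\Omega$. Then $\|Gf\|_b\le17\|f\|_*$, and $Gf$ depends only on $f|_\Omega$.

Let $L_0=L-\sigma$, and let $\mathcal C$ be the set of sums of a constant and a function in $C_c^\infty(\R^d)$. For smooth bounded functions with bounded derivatives we have the product rule
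\begin{equation}\label{2.4}
L_0(uv)=uL_0v+vL_0u-2\Gamma(u,v).
\end{equation}

\begin{lemma}[Multipliers]\label{lem:mult}
Let $\varphi\in\mathcal C$. Then $|L_0\varphi|+\Gamma(\varphi)\le C_\varphi w_0$ pointwise, and $\|\varphi v\|_b\le C_\varphi\|v\|_b$ for $v\in H$. If $Y$ is open and $\supp\varphi\subset Y$, then $\varphi H(D)\subset H(D\cap Y)$.
\end{lemma}
\begin{proof}
The operator $L_0$ annihilates constants. Fourier inversion and \eqref{2.1} therefore bound $L_0\varphi$ and $L_0(\varphi^2)$ by $C_\varphi w_0$, and \eqref{2.4} then bounds $\Gamma(\varphi)$. The second assertion follows from
\begin{equation}\label{2.5}
\Gamma(\varphi v)\le2\|\varphi\|_\infty^2\Gamma(v)+2v^2\Gamma(\varphi),
\end{equation}
and the third follows from it by density.
\end{proof}

The next quantity plays no role in the regularity theorem. It is needed only for the discretization.

\begin{definition}\label{def:kappa}
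The symbol $\psi$ is \emph{almost increasing} if
\[
\kappa(\psi):=\sup_{\xi\in\R^d}\frac{\psi^*(|\xi|)+w_0}{\psi(\xi)+w_0}<\infty.
\]
\end{definition}

The growth bound on $\psi^*$ gives $w_j\min\{1,4^{-j}|\xi|^2\}\le4\psi^*(|\xi|)$. Hence, with $\kappa=\kappa(\psi)$,
\begin{equation}\label{2.6}
w_j\min\{1,4^{-j}|\xi|^2\}\le4\kappa\,(\psi(\xi)+w_0),\qquad\|f_j\|_*^2\le16\kappa\,w_j^{-1}\|f_j\|^2.
\end{equation}

\begin{remark}\label{rem:ex}
Suppose that $d\ge2$ and that $\Sigma$ and $\nu$ are rotation invariant, or that $d=1$ and $\nu$ has a density that is nonincreasing in $|y|$. Then $\kappa$ is bounded in terms of $d$ alone; compare \cite{BGR}. Indeed, the integral in \eqref{1.2} is then a superposition of functions $q(r|\xi|)$, $r>0$. Here $q(t)$ is the spherical mean of $1-\cos(t\theta_1)$ in the first case and $1-t^{-1}\sin t$ in the second. Both are comparable to the nondecreasing function $\min\{1,t^2\}$.

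For \eqref{1.3} we have $\psi_\lambda(t\xi)=t^\alpha\psi_{\lambda/t}(\xi)$, and $\psi_\lambda$ decreases with $\lambda$. Thus $\kappa(\psi_\lambda)=1$ and
\begin{equation}\label{2.7}
2^{\alpha j}w_0\le w_j\le\Lambda\,2^{\alpha j}w_0,\qquad\Lambda=\psi_0^*(1)/\psi_\lambda^*(1).
\end{equation}
\end{remark}

\section{Regularity and finite element method for the L\'evy problem}
\subsection{Regularity of the weak solution}
In this subsection $\psi$ is an arbitrary symbol \eqref{1.2}, and no constant depends on it. We call $D$ \emph{admissible} if it is a Lipschitz domain contained in $B_{1/2}$, or the epigraph of a globally Lipschitz function. We first treat data for which cancellation can be ignored.

\begin{lemma}[Boundary layer of an eroded domain]\label{lem:layer}
Let $D$ be admissible, let $Z\subset\R^d$ be any set containing $0$, and let $h>0$. Put
\[
S(Z)=\{x:\ x+Z\subset\overline D,\ \dist(x+Z,D^c)\le h\}.
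\]
Then, with $C$ depending only on $D$,
\[
\int_{S(Z)}g^2\,dx\le Ch\,\|g\|\,\|\nabla g\|\qquad\forall g\in H^1(\R^d).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $e$. On almost every line parallel to $e$ we have $\sup g^2\le2\int|g\,\partial_eg|$. By Fubini's theorem it therefore suffices to cover $S(Z)$ by boundedly many measurable sets, each of which meets all lines of some direction in sets of diameter at most $Ch$.

Let $D$ be bounded. By the uniform cone property there are $r,c>0$ such that each ball of radius $r$ has a unit vector $e$ with
\begin{equation}\label{3.1}
\dist(y+te,D^c)\ge ct\quad\text{for all $y\in\overline D$ in the ball and all $0<t\le r$.}
\end{equation}
If $S(Z)\ne\emptyset$, then both $S(Z)$ and $Z$ lie in $\overline{B_1}$. Partition $\overline{B_1}$ into Borel sets $M_1,\dots,M_n$ of diameter less than $r/2$, where $n$ depends only on $r$ and $d$. The sets
\[
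S_{il}=\{x\in S(Z)\cap M_l:\ \dist(x+(Z\cap M_i),D^c)\le h\},\qquad Z\cap M_i\ne\emptyset,
\]
cover $S(Z)$. Let $e$ be the vector of a ball of radius $r$ containing $M_l+M_i$. Suppose that $x$ and $x+te$ belong to $S_{il}$, with $t>0$. Then $t<r$, and \eqref{3.1} applies to $y=x+z$ for every $z\in Z\cap M_i$. Hence
\[
ct\le\dist(x+te+(Z\cap M_i),D^c)\le h,
\]
as required. For an epigraph, \eqref{3.1} holds with a single $e$ for all $y\in\overline D$ and all $t>0$, and the same argument works without a partition.
\end{proof}

\begin{lemma}[Dominated data]\label{lem:dom}
Let $D$ be admissible, and let $|F|\le g$ with $g\in H^1(\R^d)$. Then
\[
\delta_h^D(R_DF)^2\le\frac{C_Dh}{w_0}\|g\|\,\|\nabla g\|,\qquad
\delta_h^\Omega(GF)^2\le\frac{C_\Omega h}{w_0}\|g\|\,\|\nabla g\|.
\]
\end{lemma}
\begin{proof}
By orthogonality, $\delta_h^D(R_DF)^2=(F,R_DF-R_{D_h}F)$. If $x+Z_t$ is contained in $D$ but not in $D_h$, then $x\in S(Z_t)$. So \eqref{2.3} gives
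\[
\delta_h^D(R_DF)^2\le\int_0^\infty e^{-w_0t}\,\mathbb E\int_{S(Z_t)}g(x)\,g(x+X_t)\,dx\,dt.
\]
For each path, apply the Cauchy--Schwarz inequality and then Lemma \ref{lem:layer} to $g$ and to $g(\cdot+X_t)$. The inner integral is at most $Ch\|g\|\|\nabla g\|$, which proves the first bound.

Similarly, $\delta_h^\Omega(GF)^2\le17(F,GF-G_{\Omega_h}F)$. For $D=\Omega$ the set $S(Z_t)$ is empty unless $Z_t\subset\overline{B_1}$. Therefore
\[
\delta_h^\Omega(GF)^2\le Ch\,\|g\|\|\nabla g\|\,I,\qquad I=\int_0^\infty e^{-\sigma t}\,\mathbb P(Z_t\subset\overline{B_1})\,dt.
\]
The representation of $G_{B_3}$ shows that $I\le G_{B_3}\mathbf 1_{B_3}$ a.e.\ in $B_1$. By Lemma \ref{lem:coer}, the norm of $G_{B_3}$ on $L^2$ is at most $16/\psi^*(1/6)\le576/w_0$. Hence $I\le C/w_0$.
\end{proof}

Lemma \ref{lem:dom} does not exploit the fact that an oscillating datum may have a small dual norm. To recover this gain we compare $\Omega$ with epigraphs by means of positivity. We say that $p\in H$ is \emph{superharmonic in $D$} if $b(p,\phi)\ge0$ for all nonnegative $\phi\in H(D)$.

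\begin{lemma}[Comparison]\label{lem:comp}
Let $D$ and $Y$ be open, $O=D\cap Y$ and $T=\Pi_D-\Pi_O$.
\begin{itemize}
\item[(i)] If $0\le U\in H$, then $(I-\Pi_D)U\ge0$. If $p$ is superharmonic in $D$, then $\Pi_Dp\ge0$.
\item[(ii)] If $p$ is superharmonic in $D$, then so is $Tp$.
\item[(iii)] If $0\le U\in H(Y)$, then $-TU$ is superharmonic in $D$.
\item[(iv)] If $q,v\in H(D)$ and both $q+v$ and $q-v$ are superharmonic in $D$, then $\delta_h^D(v)\le\delta_h^D(q)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $y=(I-\Pi_D)U$. Since $y_-\le|\Pi_DU|$, (D2) gives $y_-\in H(D)$, so $\|y_-\|_b^2\le-b(y,y_-)=0$. For $y=\Pi_Dp$ we again have $y_-\in H(D)$, and $\|y_-\|_b^2\le-b(y,y_-)=-b(p,y_-)\le0$.

(ii) Let $0\le\phi\in H(D)$. Then $b(Tp,\phi)=b(p,(I-\Pi_O)\phi)$, and $(I-\Pi_O)\phi$ is a nonnegative element of $H(D)$ by (i).

(iii) Let $0\le\phi\in H(D)$ and $y=(I-\Pi_O)U$. Then $0\le y\in H(Y)$ and $b(TU,\phi)=b(y,\phi)$. For $\epsilon>0$ put $\zeta=(\phi-y/\epsilon)_+$. By (D2), $\phi-\zeta=\min\{\phi,y/\epsilon\}$ lies in $H(D)\cap H(Y)=H(O)$, so $b(y,\phi)=b(y,\zeta)$. By (D1), $\|\zeta\|_b^2\le b(\phi-y/\epsilon,\zeta)$. Therefore
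\[
b(y,\phi)\le\epsilon\big(b(\phi,\zeta)-\|\zeta\|_b^2\big)\le\frac\epsilon4\|\phi\|_b^2.
\]
Now let $\epsilon\to0$.

(iv) By (i), $q-v\ge0$, and then $(I-\Pi_{D_h})(q-v)$ is a nonnegative element of $H(D)$. Thus
\[
\delta_h^D(q)^2-\delta_h^D(v)^2=b\big(q+v,(I-\Pi_{D_h})(q-v)\big)\ge0.\qedhere
\]
\end{proof}

In the next three lemmas $N\ge1$, and $U\in H$ has its Fourier transform supported in $\{|\xi|\le N\}$.

\begin{lemma}[Smooth superharmonic majorant]\label{lem:maj}
There are functions $W\in\bigcap_sH^s(\R^d)$ and $g\in H^1(\R^d)$ such that $W\ge|U|$, $(L+w_0)W\ge0$, and
\[
w_0W+w_0^{1/2}\Gamma(W)^{1/2}\le g,\qquad\|g\|\,\|\nabla g\|\le CNw_0\|U\|_b^2,
\]
where $C$ depends only on $d$. Moreover $|\Pi_DU|\le2W$ for every open set $D$.
\end{lemma}
\begin{proof}
Let $W_0$ be the element of least norm in the closed convex set $\{v\in H:v\ge|U|\}$. It is superharmonic in $\R^d$, and $\|W_0\|_b\le\|U\|_b$ by (D1).

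There is a fixed Schwartz function $\theta$ with $U=N^d\theta(N\cdot)*U$. Choose $C$ so that $k(x)=C(1+|x|^2)^{-d}\ge|\theta(x)|$. Put $k_N=N^dk(N\cdot)$ and
\[
W=k_N*W_0,\qquad g=k_N*\big(w_0W_0+w_0^{1/2}\Gamma(W_0)^{1/2}\big).
\]
All derivatives of $k$ are integrable, so $W$ belongs to every $H^s(\R^d)$. We have $W\ge k_N*|U|\ge|U|$. By translation invariance $W$ is superharmonic in $\R^d$, that is, $(L+w_0)W\ge0$. Minkowski's inequality gives $\Gamma(W)^{1/2}\le k_N*\Gamma(W_0)^{1/2}$. Young's inequality gives $\|g\|+N^{-1}\|\nabla g\|\le Cw_0^{1/2}\|W_0\|_b$.

Finally, Lemma \ref{lem:comp}(i), applied to $W\pm U$ and to $W$, yields $|(I-\Pi_D)U|\le(I-\Pi_D)W\le W$. Hence $|\Pi_DU|\le2W$.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $D$ be admissible. Let $Y$ be an open set such that $O=D\cap Y$ is admissible or empty, and let $0\le\varphi\in\mathcal C$ with $\supp\varphi\subset Y$. Then
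\[
\delta_h^D\big((\Pi_D-\Pi_O)(\varphi U)\big)\le C(hN)^{1/2}\|U\|_b,
\]
where $C$ depends only on $D$, $O$ and $\varphi$.
\end{lemma}
\begin{proof}
Take $W$ and $g$ from Lemma \ref{lem:maj}. By \eqref{2.4} and Lemma \ref{lem:mult},
\[
(L+w_0)(\varphi W)=\varphi(L+w_0)W+WL_0\varphi-2\Gamma(\varphi,W)\ge-C_1g,
\]
where $C_1$ depends only on $\varphi$. So $p=\varphi W+C_1Rg$ is superharmonic in $\R^d$. Let $T=\Pi_D-\Pi_O$ and $q=C_1TRg=C_1(R_Dg-R_Og)$. Then
\[
q\pm T(\varphi U)=Tp-T\big(\varphi(W\mp U)\big).
\]
Since $0\le\varphi(W\mp U)\in H(Y)$, both functions are superharmonic in $D$ by Lemma \ref{lem:comp}(ii) and (iii). Part (iv) of that lemma and the inclusion $O_h\subset D_h$ give
\[
\delta_h^D(T(\varphi U))\le\delta_h^D(q)\le C_1\big(\delta_h^D(R_Dg)+\delta_h^O(R_Og)\big).
\]
Lemma \ref{lem:dom} and the bound on $\|g\|\|\nabla g\|$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:proj}
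We have $\delta_h^\Omega(\Pi_\Omega U)\le C(hN)^{1/2}\|U\|_b$ for all $h>0$, where $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
Write $\epsilon=(hN)^{1/2}\|U\|_b$. Since the left side is at most $\|U\|_b$, we may assume that $h$ is small in terms of $\Omega$.

Cover $\partial\Omega$ by small open coordinate cylinders $Y_1,\dots,Y_n$ with the following properties. The set $O_i=\Omega\cap Y_i$ is a Lipschitz domain. The closure of $Y_i$ lies in an open ball $B^i$, and in the concentric ball of twice the radius $\Omega$ coincides with a Lipschitz epigraph $D_i$. Choose a nonnegative partition of unity $\varphi_0+\varphi_1+\dots+\varphi_n+\varphi_\infty=1$ with $\varphi_0\in C_c^\infty(\Omega)$, $\varphi_i\in C_c^\infty(Y_i)$ and $\supp\varphi_\infty\subset\R^d\setminus\overline\Omega$.

For small $h$ we have $\varphi_0U\in H(\Omega_h)$, so this piece contributes nothing. Lemma \ref{lem:loc} with $O=\emptyset$ gives $\delta_h^\Omega(\Pi_\Omega(\varphi_\infty U))\le C\epsilon$.

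Now fix $1\le i\le n$ and put $V=\varphi_iU$, $D=D_i$, $O=O_i$. Lemma \ref{lem:mult} gives $\|V\|_b\le C\|U\|_b$ and $\|\partial_lV\|_b\le CN\|U\|_b$ for $1\le l\le d$. Hence $\|V^z-V\|_b\le C|z|N\|U\|_b$. As $D$ is an epigraph, $D+z\subset D_h$ for some $|z|\le Ch$. By translation invariance,
\[
\delta_h^D(\Pi_DV)^2\le\|\Pi_DV\|_b^2-\|\Pi_{D+z}V\|_b^2=\|\Pi_DV\|_b^2-\|\Pi_DV^z\|_b^2\le2\|V\|_b\|V^z-V\|_b\le C\epsilon^2.
\]
Together with Lemma \ref{lem:loc} for $D$, this yields $\delta_h^D(\Pi_OV)\le C\epsilon$.

Take $\chi\in C_c^\infty(B^i)$ with $\chi=1$ on $Y_i$. Multiplication by $\chi$ fixes $\Pi_OV$. By Lemma \ref{lem:mult} it is bounded on $H$ and, for small $h$, maps $H(D_h)$ into $H(\Omega_h)$. Hence $\delta_h^\Omega(\Pi_OV)\le C\epsilon$. Lemma \ref{lem:loc} for $\Omega$ now gives $\delta_h^\Omega(\Pi_\Omega V)\le C\epsilon$. It remains to add the pieces.
\end{proof}

\begin{theorem}[Half-derivative regularity]\label{th:reg}
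Let $\Omega\subset B_{1/2}$ be a Lipschitz domain. There is a constant $C$, depending only on $\Omega$, such that for every symbol \eqref{1.2}, every $f\in L^2(\R^d)$ and every $0<h\le1$,
\[
\delta_h^\Omega(Gf)+\omega(Gf,h)\le C\,h^{1/2}\,\cN(f).
\]
\end{theorem}
\begin{proof}
The left side is a continuous seminorm of $f\in L^2(\R^d)$, so we may assume $f=f_j$. Put $N=2^j$, $U=Rf$ and $u=Gf$. Then $\|U\|_b=\|f\|_*$, and the resolvent identity reads
\[
u=\Pi_\Omega U+G(w_0\Pi_\Omega U).
\]
Lemma \ref{lem:proj} applies to the first term. Lemma \ref{lem:dom} applies to the second, because $|w_0\Pi_\Omega U|\le2g$ with $g$ from Lemma \ref{lem:maj}. Thus $\delta_h^\Omega(u)^2\le ChN\|f\|_*^2$.

Let $y=\Pi_{\Omega_h}u$ and $|z|\le h$. Then $y^z\in H(\Omega)$ and $\|y^z\|_a=\|y\|_a$. Expanding the squares and using the equation for $u$, we get
\[
\|u-y^z\|_a^2=\|u-y\|_a^2-2(f^{-z}-f,y)\le\delta_h^\Omega(u)^2+2hN\|f\|_*\|y\|_b\le ChN\|f\|_*^2.
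\]
Finally, $\|u^z-u\|_b\le\|u-y\|_b+\sqrt{17}\,\|u-y^z\|_a$.
\end{proof}

\begin{corollary}[Sobolev shift]\label{cor:sob}
For $0<\theta<1/2$ and every symbol \eqref{1.2}, the weak solution $u=Gf$ satisfies
\[
\int(1+|\xi|)^{2\theta}(\psi+w_0)|\widehat u|^2\,d\xi\le C(\Omega,\theta)\int(1+|\xi|)^{2\theta}\frac{|\widehat f|^2}{\psi+w_0}\,d\xi.
\]
\end{corollary}
\begin{proof}
Theorem \ref{th:reg} and \eqref{2.2} with $h=2^{-l}$, together with $\|Gf_j\|_b\le17\|f_j\|_*$, give
\[
\|(Gf_j)_l\|_b\le C\min\{1,2^{(j-l)/2}\}\|f_j\|_*.
\]
The sequence $2^{\theta i}\min\{1,2^{-i/2}\}$, $i\in\mathbb Z$, is summable, so Young's inequality for sequences applies.
\end{proof}

\begin{remark}
The corollary fails at $\theta=1/2$. For $\psi=1$ and $f\in C_c^\infty(\R^d)$ with $f=1$ on $\Omega$, the solution is $\mathbf 1_\Omega\notin H^{1/2}(\R^d)$. For \eqref{1.3} with $1<\alpha<2$ and $f\in L^2(\Omega)$, the theorem gives $u\in B^{(1+\alpha)/2}_{2,\infty}(\R^d)$. This takes the place of the $H^\alpha$ estimate used in \cite{CBQW}.
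\end{remark}

\subsection{Finite element approximation and error estimates}
From now on $\Omega$ is a Lipschitz polytope. We fix nested, conforming, uniformly shape-regular simplicial meshes of levels $k\ge0$, whose elements have diameters comparable to $2^{-k}$. Let $V_k$ be the space of continuous piecewise linear functions of level $k$ that vanish on $\partial\Omega$. By \eqref{2.1}, $V_k\subset H_0^1(\Omega)\subset H(\Omega)$. In this subsection and in Section 4 we assume $\kappa(\psi)<\infty$. Constants may depend on $\Omega$, on the mesh constants and on an upper bound for $\kappa(\psi)$.

Let $P_k$ and $Q_k$ be the $a$-orthogonal and $L^2$-orthogonal projections onto $V_k$. Define $A_k:V_k\to V_k$ by $(A_ku,v)=a(u,v)$. The Scott--Zhang operator $I_k:H_0^1(\Omega)\to V_k$ satisfies \cite{SZ}
\begin{equation}\label{3.2}
\|v-I_kv\|+2^{-k}\|\nabla(v-I_kv)\|\le C2^{-sk}|v|_{H^s(\Omega)},\qquad s=1,2.
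\end{equation}
The inverse inequality $\|\nabla v\|\le C2^k\|v\|$ and \eqref{2.1} give
\begin{equation}\label{3.3}
\|v\|_a^2\le Cw_k\|v\|^2\qquad\forall v\in V_k.
\end{equation}

\begin{theorem}[Energy error]\label{th:fem}
If $\kappa(\psi)<\infty$, then $\|(I-P_k)Gf\|_a\le C2^{-k/2}\cN(f)$ for all $f\in L^2(\R^d)$ and $k\ge0$.
\end{theorem}
\begin{proof}
Let $h=2^{-k}$, $u=Gf$ and $y=\Pi_{\Omega_h}u$. Theorem \ref{th:reg} gives
\[
\|u-y\|_b+\omega(y,h)\le Ch^{1/2}\cN(f).
\]
Let $\tilde y\in C_c^\infty(\Omega)$ be the convolution of $y$ with a standard mollifier of radius $h/2$. Then $\|y-\tilde y\|_b\le\omega(y,h)$. By \eqref{2.1}, \eqref{3.2}, the decay of the Fourier transform of the mollifier, \eqref{2.6} and \eqref{2.2},
\[
\|\tilde y-I_k\tilde y\|_a^2\le Cw_kh^4|\tilde y|_{H^2}^2\le Cw_k\int\min\{1,h^2|\xi|^2\}^2|\widehat y|^2\,d\xi\le C\kappa\,\omega(y,h)^2.
\]
The claim follows because $P_ku$ is the best approximation of $u$ in $\|\cdot\|_a$.
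\end{proof}

We next discretize \eqref{1.1} with $f=0$. Let $A=G^{-1}$ on $L^2(\Omega)$, so that $u(t)=e^{-tA}u_0$. Put $t_n=n\tau$ and $u_k^0=Q_ku_0$. We compute $u_k^1,u_k^2\in V_k$ by backward Euler steps, as in \cite{Ran}, and continue with the Crank--Nicolson scheme
\begin{equation}\label{3.4}
\tau^{-1}(u_k^n-u_k^{n-1},v)+\tfrac12a(u_k^n+u_k^{n-1},v)=0\qquad\forall v\in V_k.
\end{equation}

\begin{theorem}[Fully discrete error]\label{th:par}
Let $\kappa(\psi)<\infty$, $f=0$ and $u_0\in L^2(\Omega)$. Then, for $n\ge2$,
\[
\|u(t_n)-u_k^n\|\le C\Big(\frac{\gamma_k}{t_n}+\frac{\tau^2}{t_n^2}\Big)\|u_0\|,\qquad\gamma_k=\sum_{j=0}^k\frac{2^{j-k}}{w_j}.
\]
\end{theorem}
\begin{proof}
Let $F\in L^2(\Omega)$ and $G_k=P_kG$. Apply Theorem \ref{th:fem} to $\sum_{j\le k}F_j$ and the bound $\|G\cdot\|_b\le17\|\cdot\|_*$ to the remainder. With \eqref{2.6} and the Cauchy--Schwarz inequality,
\[
((G-G_k)F,F)=\|(I-P_k)GF\|_a^2\le C\Big(\sum_{j\le k}\frac{2^{(j-k)/2}}{w_j^{1/2}}\|F_j\|+\frac{\|F\|}{w_k^{1/2}}\Big)^2\le C\gamma_k\|F\|^2.
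\]
So the self-adjoint operator $G-G_k$ has norm at most $C\gamma_k$ on $L^2(\Omega)$.

The rest is standard \cite{Tho}. On the rays $\arg z=\pm3\pi/4$ the operator
\[
(z+A)^{-1}-(z+A_k)^{-1}Q_k=(I+zG)^{-1}(G-G_k)(I+zG_k)^{-1}
\]
has norm at most $C\gamma_k$. Integrating it against $e^{zt}$ gives $\|e^{-tA}-e^{-tA_k}Q_k\|\le C\gamma_k/t$. Let $r(x)=(2-x)/(2+x)$. By the spectral theorem, the error of the time discretization is at most $\|u_0\|$ times
\[
\sup_{x\ge0}\big|r(x)^{n-2}(1+x)^{-2}-e^{-nx}\big|.
\]
The expression is bounded by $C(x^2+nx^3)e^{-cnx}$ for $x\le1$ and by $Cx^{-2}e^{-cn/x}+e^{-n}$ for $x\ge1$. Hence the supremum is at most $Cn^{-2}=C\tau^2/t_n^2$.
\end{proof}

\begin{remark}
For \eqref{1.3} with $1<\alpha<2$, \eqref{2.7} gives $w_0\gamma_k\le2^{-k}/(1-2^{1-\alpha})$ for every $\lambda\ge0$. The spatial error is then of first order. This is the order observed for $\alpha=1.1$ and $\alpha=1.5$ in \cite[Example 5.2]{CBQW}, where the scheme has no Euler steps.
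\end{remark}

\section{Multigrid method for the time-dependent L\'evy problem}
A step of \eqref{3.4} requires the solution of a system with the form $\tau^{-1}(\cdot,\cdot)+\frac12a(\cdot,\cdot)$. Its symbol $\tau^{-1}+\frac12\psi$ is again of the type \eqref{1.2}, and Definition \ref{def:kappa} gives
\begin{equation}\label{4.1}
\kappa\big(\tau^{-1}+\tfrac12\psi\big)\le\kappa(\psi).
\end{equation}
A bound that is uniform in the symbol is therefore uniform in $\tau$. For this reason we describe and analyze the method for the form $a$.

\subsection{Multigrid method}
Let $\phi_i$ be the nodal basis functions of $V_k$, and fix $0<\eta\le1/(2d+2)$. The damped Jacobi smoother and its iteration operator are
\[
S_kr=\eta\sum_i\frac{(r,\phi_i)}{a(\phi_i,\phi_i)}\phi_i,\qquad K_k=I-S_kA_k.
\]
The V-cycle for $A_kz=g$ solves exactly on level $0$. On a level $k\ge1$ it performs three steps.
\begin{enumerate}
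\item Pre-smoothing: repeat $z\leftarrow z+S_k(g-A_kz)$ $m$ times.
\item Coarse grid correction: add to $z$ the result of one cycle on level $k-1$, with right side $Q_{k-1}(g-A_kz)$ and initial guess zero.
\item Post-smoothing: repeat $z\leftarrow z+S_k(g-A_kz)$ $m$ times.
\end{enumerate}

\begin{definition}
The error operators and the contraction number of the V-cycle are
\[
E_0=0,\qquad E_k=K_k^m(I-P_{k-1}+E_{k-1}P_{k-1})K_k^m,\qquad\rho_J(m)=\|E_J\|_a.
\]
\end{definition}

By induction, $E_k$ is self-adjoint and nonnegative with respect to $a$. It follows that
\begin{equation}\label{4.2}
\rho_J(m)\ge\|(I-P_{J-1})K_J^m\|_a^2=\|K_J^m(I-P_{J-1})\|_a^2.
\end{equation}
From here on, constants may also depend on $\eta$.

\subsection{Convergence rate of the V-cycle}
\begin{lemma}[The smoother]\label{lem:sm}
The spectrum of $K_k$ lies in $[0,1)$, and
\[
c\,w_k^{-1}\|r\|^2\le(S_kr,r)\le C\,w_k^{-1}\|r\|^2\qquad\forall r\in V_k.
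\]
This lemma holds for every symbol \eqref{1.2}, with constants independent of $\kappa(\psi)$.
\end{lemma}
\begin{proof}
At two given points, at most $2d+2$ basis functions are nonzero. As in \cite{FHMP}, the Cauchy--Schwarz inequality under the integrals defining $a$ gives
\[
\Big\|\sum_ic_i\phi_i\Big\|_a^2\le(2d+2)\sum_ic_i^2\|\phi_i\|_a^2.
\]
This proves the first assertion. By \eqref{3.3} and Lemma \ref{lem:coer}, $a(\phi_i,\phi_i)$ is comparable to $w_k\|\phi_i\|^2$. The sum $\sum_i(r,\phi_i)^2/\|\phi_i\|^2$ is comparable to $\|r\|^2$, which proves the second.
\end{proof}

Put $\widetilde Q_0=Q_0$ and $\widetilde Q_j=Q_j-Q_{j-1}$. Regularity enters through the following lemma.

\begin{lemma}[Approximation property]\label{lem:app}
For $k\ge1$ and $r\in V_k$,
\[
\|(I-P_{k-1})Gr\|_a\le C\sum_{j=0}^k2^{(j-k)/2}\,w_j^{-1/2}\,\|\widetilde Q_jr\|.
\]
\end{lemma}
\begin{proof}
Let $g=\widetilde Q_jr$. The inverse inequality gives $\|g\|_{H^1(\Omega)}\le C2^j\|g\|$. We also have $\|g\|_{H^{-1}(\Omega)}\le C2^{-j}\|g\|$. For $j=0$ this is trivial, and for $j\ge1$ it follows from $g\perp V_{j-1}$ and \eqref{3.2}.

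By Rychkov's theorem \cite{Ryc}, a Lipschitz domain has one linear extension operator that is bounded from $H^s(\Omega)$ to $H^s(\R^d)$ for all real $s$. Here $H^s(\Omega)$ is the space of restrictions, which for $s=-1$ is the dual of $H_0^1(\Omega)$. Let $f$ be this extension of $g$. Then $Gf=Gg$ and $\|f_i\|\le C2^{-|i-j|}\|g\|$ for all $i\ge0$.

By \eqref{2.1}, $w_i^{-1/2}\le2^{j-i}w_j^{-1/2}$ for $i\le j$, and $w_i^{-1/2}\le w_j^{-1/2}$ for $i>j$. So \eqref{2.6} yields
\[
\cN(f)\le Cw_j^{-1/2}\|g\|\Big(\sum_{i\le j}2^{i/2}+\sum_{i>j}2^{j-i/2}\Big)\le C2^{j/2}w_j^{-1/2}\|g\|.
\]
Apply Theorem \ref{th:fem} and sum over $j$.
\end{proof}

We now follow an error $v\in V_J$ down the levels. Set $e_{J+1}=v$ and
\[
e_k=(I-P_k+K_k^mP_k)e_{k+1}\quad(k=J,\dots,1),\qquad e_0=(I-P_0)e_1.
\]
For $1\le k\le J$, define the residual $r_k=A_kP_ke_k$ and the number $s_k\ge0$ by $s_k^2=\|e_{k+1}\|_a^2-\|e_k\|_a^2$.

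\begin{lemma}[Smoothing property]\label{lem:sweep}
We have $\|e_{k+1}-e_k\|_a\le s_k$ and $\|r_k\|^2\le Cw_ks_k^2/m$. Moreover,
\[
a(E_Jv,v)=\|e_0\|_a^2\le\sum_{k=1}^J\|(I-P_{k-1})Gr_k\|_a^2.
\]
\end{lemma}
\begin{proof}
With $x=P_ke_{k+1}$ and $K=K_k$,
\[
s_k^2=a((I-K^{2m})x,x),\qquad e_{k+1}-e_k=(I-K^m)x,\qquad(S_kr_k,r_k)=a((I-K)K^{2m}x,x).
\]
On $[0,1]$, both $(1-t^m)^2$ and $2m(1-t)t^{2m}$ are at most $1-t^{2m}$. With Lemma \ref{lem:sm} this gives the first two bounds.

On $V_J$ put $\bar E_k=I-P_k+E_kP_k$ and $M_k=I-P_k+K_k^mP_k$. Then $\bar E_k=M_k\bar E_{k-1}M_k$ and $\bar E_0=I-P_0$. Hence $a(E_Jv,v)=\|e_0\|_a^2$. Since $P_0e_0=0$ and $e_0-e_k\in V_{k-1}$,
\[
\|e_0\|_a^2=\sum_{k=1}^J\|(P_k-P_{k-1})e_0\|_a^2=\sum_{k=1}^J\|(P_k-P_{k-1})e_k\|_a^2.
\]
The last bound follows from $P_ke_k=P_kGr_k$.
\end{proof}

\begin{theorem}[Convergence rate of the V-cycle]\label{th:mg}
Let $\Omega$ and the meshes be as in Section 3.2, and let $\kappa(\psi)<\infty$. Apply the V-cycle to the form $a$, or to $\tau^{-1}(\cdot,\cdot)+\frac12a$ with any $\tau>0$. Then, in the energy norm of that form,
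\[
\rho_J(m)\le\frac{C^*}{C^*+\sqrt m}\qquad\text{for all }J\ge1,\ m\ge1.
\]
The constant $C^*$ depends only on $\Omega$, the mesh constants, $\eta$ and an upper bound for $\kappa(\psi)$.

Suppose in addition that, for some $1<\beta\le2$ and $\Lambda\ge1$,
\begin{equation}\label{4.3}
w_l\le\Lambda\,2^{\beta(l-j)}w_j\qquad\text{for all }0\le j\le l.
\end{equation}
Then $\sqrt m$ may be replaced by $m^{1/\beta}$, with $C^*$ depending also on $\beta$ and $\Lambda$.
\end{theorem}
\begin{proof}
By \eqref{2.1}, condition \eqref{4.3} always holds with $\beta=2$ and $\Lambda=1$. It is also preserved when $\psi$ is replaced by $\tau^{-1}+\frac12\psi$. In view of \eqref{4.1}, it suffices to prove the second assertion for the form $a$.

Let $0\le j\le l\le k$ with $l\ge1$. For $\phi\in V_j$ we have $(r_k,\phi)=(r_l,\phi)+a(e_k-e_l,\phi)$. Take $\phi=\widetilde Q_jr_k$, and use Lemma \ref{lem:sweep}, \eqref{3.3} and \eqref{4.3}:
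\begin{equation}\label{4.4}
w_j^{-1/2}\|\widetilde Q_jr_k\|\le C\Big(\frac{2^{\beta(l-j)/2}}{\sqrt m}\,s_l+\sum_{l\le i<k}s_i\Big).
\end{equation}
Choose $n\ge1$ with $2^{n-1}\le m^{1/\beta}<2^n$, and take $l=\min\{k,j+n\}$.

For $j\ge k-n$ the sum in \eqref{4.4} is empty. Since $\beta>1$, these indices contribute at most
\[
Cs_k\,2^{-\beta n/2}\sum_{i=0}^n2^{(\beta-1)i/2}\le C2^{-n/2}s_k
\]
to the sum in Lemma \ref{lem:app}. For $j<k-n$ the right side of \eqref{4.4} is at most $C\sum_{j+n\le i<k}s_i$. These indices contribute at most
\[
C\sum_{1\le i<k}s_i\sum_{j\le i-n}2^{(j-k)/2}\le C2^{-n/2}\sum_{1\le i<k}2^{(i-k)/2}s_i.
\]
Together,
\[
\|(I-P_{k-1})Gr_k\|_a\le C2^{-n/2}\sum_{i=1}^k2^{(i-k)/2}s_i.
\]
Lemma \ref{lem:sweep} and Young's inequality for sequences now give
\[
\|e_0\|_a^2\le C2^{-n}\sum_{i=1}^Js_i^2\le C^*m^{-1/\beta}\big(\|v\|_a^2-\|e_0\|_a^2\big).
\]
Solving for $\|e_0\|_a^2=a(E_Jv,v)$ proves the theorem.
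\end{proof}

\begin{remark}
For \eqref{1.3}, in any dimension, the first bound holds with one constant for all $\alpha$, $\lambda$ and $\tau$. For $1<\alpha<2$, \eqref{2.7} gives \eqref{4.3} with $\beta=\alpha$. The bound then improves to $C^*/(C^*+m^{1/\alpha})$, where $C^*$ depends on $\alpha$ and $\lambda$ but not on $\tau$ or $J$.
\end{remark}

\section{Sharpness of the results}
The first example shows that the exponent in Theorem \ref{th:fem} and the order $m^{-1/2}$ in Theorem \ref{th:mg} cannot be improved independently of the kernel.

\begin{example}\label{ex:1}
\emph{Fix any polytope and meshes as in Section 3.2, and fix $\eta$. There is $c>0$ such that for each $m\ge1$ there are a symbol with $\kappa=1$ and a level $J$ with $\rho_J(m)\ge c/\sqrt m$.}

For a small $\varepsilon=2^{-p}$ take $\psi(\xi)=|\xi|^2/(1+\varepsilon^2|\xi|^2)$. This is of the type \eqref{1.2}, with $\nu$ equal to $\varepsilon^{-2}$ times the convolution kernel of $(1-\varepsilon^2\Delta)^{-1}$. It has $\kappa=1$ and $H(\Omega)=L^2(\Omega)$, and $w_j$ is comparable to $\min\{4^j,4^p\}$. All constants below are independent of $\varepsilon$.

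\emph{Step 1: a solution with a jump.} Center the coordinates on a flat face, so that $\Omega\cap B_{2\ell}=\{x_1>0\}\cap B_{2\ell}$. Take $\chi\in C_c^\infty(B_{2\ell})$ with $\chi=1$ on $B_\ell$. Let $q=x_1+\varepsilon$ for $x_1>0$ and $q=\varepsilon\exp(x_1/\varepsilon)$ for $x_1\le0$. Put
\[
u=\chi q\,\mathbf 1_{\{x_1>0\}},\qquad F=2\nabla\chi\cdot\nabla q+q\Delta\chi,\qquad f=-(1-\varepsilon^2\Delta)^{-1}F.
\]
The function $q$ is $C^{1,1}$, and $u=(1-\varepsilon^2\Delta)(\chi q)+\varepsilon^2F$. Hence $Lu=-\Delta(\chi q)+\varepsilon^2LF$. In $\Omega$ this equals $-F+\varepsilon^2LF=f$, so $u=Gf$. Since $\|F\|\le C$, we have $\|f\|\le C$ and $\|f_j\|\le C\min\{1,4^{p-j}\}$. Thus $\cN(f)\le C$ by \eqref{2.6}, and Theorem \ref{th:fem} gives
\begin{equation}\label{5.1}
\|(I-P_k)u\|_a^2\le C2^{-k}.
\end{equation}

\emph{Step 2: the reverse inequality.} Choose a constant $k_0\ge0$ such that the elements of each level $k\ge p+k_0$ have diameter at most $\varepsilon$. Let $v\in V_k$ for such a $k$. We have $5\psi(\xi)\ge\varepsilon^{-2}|e^{i\varepsilon\xi_1}-1|^2$, and $u-v$ vanishes outside $\Omega$. Hence
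\[
5\|u-v\|_a^2\ge\varepsilon^{-2}\int_{B_\ell\cap\{0<x_1<\varepsilon\}}(u-v)^2\,dx.
\]
Consider the elements that have a facet in $\{x_1=0\}$ meeting $B_{\ell/2}$. They lie in the closure of the region of integration, and their total volume is at least $c2^{-k}$. On each of them $u-v$ is affine and equals $\varepsilon$ on the facet, so its mean square is at least $c\varepsilon^2$. Therefore
\begin{equation}\label{5.2}
\|(I-P_k)u\|_a^2\ge c2^{-k}\qquad(k\ge p+k_0).
\end{equation}
This proves the sharpness of Theorem \ref{th:fem}. By \eqref{5.1} and \eqref{5.2}, the squared error at level $p+k_0$ is at least halved within a bounded number of further levels. So there is $J>p$ such that $x=P_Ju$ satisfies
\begin{equation}\label{5.3}
\|(I-P_{J-1})x\|_a^2=\|(I-P_{J-1})u\|_a^2-\|(I-P_J)u\|_a^2\ge c\varepsilon.
\end{equation}

\emph{Step 3: smoothing.} We have $\|x\|_a\le C$ and $A_Jx=Q_Jf$. With $T=S_JA_J$, Lemma \ref{lem:sm} gives $a(Tx,x)\le C\varepsilon^2$. Choose $n\ge1$ with $2^{n-1}\le m<2^n$. Split $x=x^{(0)}+\dots+x^{(n-1)}+x'$, where $x^{(i)}$ belongs to the eigenvalues of $T$ in $(2^{-i-1},2^{-i}]$ and $x'$ to those in $(0,2^{-n}]$. Then $\|x^{(i)}\|_a\le C2^{i/2}\varepsilon$.

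For $i\ge1$ we can write $x^{(i)}=K_J^{2^i}y$ with $\|y\|_a\le4\|x^{(i)}\|_a$. By \eqref{4.2} and Theorem \ref{th:mg} with $2^i$ smoothing steps,
\[
\|(I-P_{J-1})x^{(i)}\|_a\le C2^{i/4}\varepsilon.
\]
This is also true for $i=0$. In the same way, $\|(I-P_{J-1})x'\|_a\le4\rho_J(m)^{1/2}\|x\|_a$. With \eqref{5.3} we obtain
\[
c\,\varepsilon^{1/2}\le Cm^{1/4}\varepsilon+C\rho_J(m)^{1/2}.
\]
Let $\varepsilon$ be the largest power of two below $c_1m^{-1/2}$, where $c_1$ is a small constant. The first term on the right is then absorbed, and $\rho_J(m)\ge c/\sqrt m$.
\end{example}

The second example shows that the hypothesis on the symbol in Theorem \ref{th:mg} is needed.

\begin{example}\label{ex:2}
\emph{If $\kappa(\psi)=\infty$, then for each fixed $m$ the supremum of $\rho_J(m)$, over all $J$ and all rotated cubes with side in $[\frac1{4\sqrt d},\frac1{2\sqrt d})$ and their dyadic Kuhn triangulations, equals $1$.}

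Let $|\xi|$ be large and $h=\pi/|\xi|$. Choose $J\ge3$ so that $2^Jh$ is an allowed side. Let $\Omega$ be a cube of that side, with a vertex at $0$ and an edge along $\xi$. Let $\zeta$ be the piecewise linear function of $\xi\cdot x$ that equals $(-1)^i$ at $\xi\cdot x=i\pi$, $i\in\mathbb Z$. Then $\nabla\zeta=\pm2\xi/\pi$ and $|\zeta^y-\zeta|\le2|\sin(\xi\cdot y/2)|$, so $\Gamma(\zeta)\le\psi(\xi)$.

Let $\chi\in C_c^\infty(\Omega)$ be a fixed cutoff, scaled and rotated with the cube, that equals $1$ on the concentric cube of half the side. Let $v\in V_J$ be the nodal interpolant of $\chi\zeta$. On each element the second derivatives of $\chi\zeta$ are $O(1/h)$. So $\|v-\chi\zeta\|+h\|\nabla(v-\chi\zeta)\|\le Ch$, and \eqref{2.1} gives $\|v-\chi\zeta\|_a^2\le Cw_Jh^2\le Cw_0$. As in \eqref{2.5}, $\Gamma(\chi\zeta)\le2\Gamma(\chi)+2\chi^2\Gamma(\zeta)$. Therefore
\[
\|v\|_a^2\le C(\psi(\xi)+w_0).
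\]

In every element of level $J-1$ in the inner cube, $v=\zeta$ has a kink. By scaling, $y=\widetilde Q_Jv$ satisfies $\|y\|\ge c$. The function $z=A_J^{-1}y$ is $a$-orthogonal to $V_{J-1}$, and $\|y\|^2=a(z,v)\le\|z\|_a\|v\|_a$. By \eqref{4.2} and Lemma \ref{lem:sm},
\[
(1-\rho_J(m))\|z\|_a^2\le a((I-K_J^{2m})z,z)\le2m(S_Jy,y)\le Cm\,w_J^{-1}\|y\|^2.
\]
Since $\psi^*(|\xi|)+w_0\le Cw_J$, we conclude that
\[
1-\rho_J(m)\le Cm\,\frac{\psi(\xi)+w_0}{\psi^*(|\xi|)+w_0},
\]
with $C$ depending only on $d$ and $\eta$. If $\kappa(\psi)=\infty$, the right side tends to zero along a sequence with $|\xi|\to\infty$.
\end{example}

\section{Conclusions}
The half-derivative shift for the Dirichlet problem on a bounded Lipschitz domain holds for every nonzero symmetric L\'evy operator, with a constant that depends only on the domain. For almost increasing symbols and quasi-uniform meshes of polytopes, it gives finite element estimates in terms of the data alone. It also gives the V-cycle bound $C/(C+\sqrt m)$, uniformly in the time step. The order $m^{-1/2}$ is optimal for the class as a whole, although individual operators can do better. The proofs use the symmetry and the translation invariance of the operator, and the multigrid analysis uses exact Galerkin matrices. Nonsymmetric operators, variable kernels and graded meshes are not covered.

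\end{document}
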